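# Universality and Nonconvergence of Equilibrium-Based Multiagent Reinforcement Learning With Equilibrium Transfer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Equilibrium-based multiagent reinforcement learning (MARL) backs up the value of a one-shot equilibrium at each state. Equilibrium transfer gives it memory by keeping a stored equilibrium while that equilibrium remains approximately valid. This has been observed to produce convergence where memoryless algorithms fail. We show that no use of memory in equilibrium selection gives a general convergence guarantee. Our main results concern two-agent deterministic Markov games with any fixed discount rate, a sufficiently small tolerance, and learning started from the table of immediate rewards. They hold for Nash, correlated, and coarse correlated equilibria, and for every selection rule, exploration order, and choice of learning rates in [0, 1]. First, the framework is universal: for every bounded continuous map, there is a game in which learning performs an arbitrarily accurate asynchronous iteration of that map. Second, there is a game with two nonterminal states in which no run ever stores an approximate equilibrium policy, even if a controller who knows the game makes all the choices. Third, when the learning rates of every entry have infinite sum, it is PSPACE-hard to distinguish games in which every run settles near equilibrium from games in which every run oscillates forever. Runs that settle can require exponentially many equilibrium computations.**

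***Index Terms*—Convergence, equilibrium transfer, game theory, Markov games, multiagent reinforcement learning (MARL).**

## I. Introduction

Equilibrium-based MARL extends Q-learning to Markov games by replacing the maximum over actions with the value of an equilibrium. MinimaxQ [2], Nash Q-learning (NashQ) [3], and correlated Q-learning (CEQ) [4] all have this form. Convergence is known in special cases, such as zero-sum games, or under assumptions on every one-shot game met during learning [3], [5].

The standard explanation for these restrictions is equilibrium selection. Zinkevich *et al.* [7] showed that the equilibrium Q-values of a general-sum game need not determine its equilibrium policy. Hence no rule that looks only at the Q-values is always correct.

Hu, Gao, and An [1] introduced a rule that escapes this argument. Their equilibrium transfer stores an equilibrium at each state and recomputes it only when some agent's incentive to deviate exceeds a threshold. They proved convergence under saddle-point assumptions. They also reported that CEQ converged with transfer in games where it failed without it, and suggested that the memory was responsible. This raises a basic question: can transfer, or any other history-dependent selection rule, make equilibrium-based MARL converge in all general-sum games?

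We answer this question negatively. Our first contribution is a universality theorem. For any bounded continuous map $F$, we construct a two-agent game whose Q-values follow an asynchronous iteration of $F$, up to any prescribed error. This holds simultaneously for all approximate coarse correlated equilibria, so selection has essentially no influence on the values.

The second contribution is an unconditional impossibility result. In a game with two nonterminal states, learning started from the immediate rewards never finds an equilibrium policy. This remains true when an omniscient controller chooses the equilibria, the order of updates, and each agent's learning rates. From the zero table, with random initial states, ε-greedy exploration, and learning rate $1/n$, learning fails with positive probability under every selection rule.

The last contribution concerns prediction and cost. Deciding whether learning settles is PSPACE-hard, even under the promise that all runs with nonsummable learning rates agree on the answer. Transfer also cannot prevent an exponential number of equilibrium computations before learning settles.

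Section II defines the framework. Section III presents the universality theorem, and Sections IV and V derive nonconvergence and hardness. Section VI discusses related work, and Section VII concludes. The two longer proofs are in the Appendix.

## II. Multiagent Reinforcement Learning

### A. Preliminaries

We consider finite two-agent Markov games with deterministic rewards and transitions and discount rate $\gamma\in(0,1)$. Action sets may depend on the state. An *entry* is a pair $(s,\vec a)$ of a state and a joint action. It pays $r_i(s,\vec a)$ to agent $i$. A *terminal* entry ends the episode, and a *continuing* entry leads to a state $s'$. The terminal state is not counted among the states.

A *table* $Q$ assigns each agent a number at each entry. The *reward table* is $Q=r$. We write $Q(s)$ for the one-shot game at $s$, and $Q_i(s,\mu)$ for agent $i$'s expected payoff under a distribution $\mu$ on joint actions.

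*Definition 1 (τ-Equilibrium):* A distribution $\mu$ is a $\tau$-equilibrium of a one-shot game if no agent gains more than $\tau$ by switching to a fixed action while the other agent continues to follow $\mu$.

This is the coarse correlated notion. It includes all Nash and correlated equilibria. It also includes every profile that passes the transfer test of [1] with threshold $\tau$ in the Nash case, or $\tau/\max_i|A_i|$ in the correlated case, where $A_i$ is agent $i$'s action set.

*Definition 2 (τ-Equilibrium Policy):* Let $\sigma$ assign a distribution on joint actions to each state, and let $Q^\sigma$ be its true action values. Then $\sigma$ is a $\tau$-equilibrium policy if $\sigma(s)$ is a $\tau$-equilibrium of $Q^\sigma(s)$ for every $s$.

Every stationary Markov perfect Nash or correlated equilibrium satisfies this condition with $\tau=0$.

### B. Equilibrium-Based MARL

Algorithm 1 leaves all design choices of the framework open.

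> **Algorithm 1: Equilibrium-Based MARL With Arbitrary Choices**
>
> **Input:** A table $Q$ and a stored $\tau$-equilibrium $\sigma(s)$ of each $Q(s)$.
>
> **Repeat:**
> 1. *Selection.* Choose a set of states. At each of them, store any $\tau$-equilibrium of the current game $Q(s)$, possibly the one already stored.
> 2. Choose a set of entries at these states. Choose a learning rate $\alpha\in[0,1]$ for each chosen entry and each agent.
> 3. *Update.* Simultaneously at all chosen entries, set
> $$Q_i(s,\vec a)\leftarrow(1-\alpha)Q_i(s,\vec a)+\alpha\big[r_i(s,\vec a)+\gamma Q_i(s',\sigma(s'))\big].$$
> The continuation term is zero at terminal entries.

The bracketed quantity is called the *target*.

*Definition 3 (Run):* A $\tau$-run is any infinite execution of Algorithm 1. It is *fair* if the learning rates applied to each entry of each agent have infinite sum. It is *synchronous* if every step selects all states and updates all entries.

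The choices may depend on the entire history, on random bits, and on the game itself. NashQ and CEQ select at both $s$ and $s'$. Equilibrium transfer [1, Algorithm 2] selects only at $s$ and backs up the distribution already stored at $s'$. Value iteration is a synchronous run with $\alpha=1$. Under transfer, every change of the stored policy requires an equilibrium computation.

## III. Universality of Equilibrium-Based MARL

### A. Main Result

Let $F:\mathbb R^d\to\mathbb R^d$ be bounded and continuous. Suppose that $F_k$ depends only on the coordinates in a nonempty set $N(k)$, and fix an initial point $x^0$.

Our game has states $1,\dots,d$. State $k$ has exactly one continuing entry for each $j\in N(k)$. This entry pays zero and leads to state $j$. Let $X_{kj}$ be $x^0_j$ plus agent 2's Q-value at this entry. The *reading* $\bar X_k$ is the vector $(X_{kj})_{j\in N(k)}$ at the most recent selection at $k$. Initially $X_{kj}=\bar X_{kj}=x_j^0$.

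*Theorem 1 (Universality):* For all such $F$ and $x^0$, all $\gamma\in(0,1)$, and all $\varepsilon>0$, there are a game of this form and a tolerance $\tau>0$ such that every $\tau$-run from the reward table has the following properties.

1. Every update of $X_{kj}$ has the form
$$X_{kj}\leftarrow(1-\alpha)X_{kj}+\alpha\big(F_j(\bar X_j)+\xi\big),\qquad |\xi|\le\varepsilon. \tag{1}$$
2. Let $\Delta=\max_{k,\,j\in N(k)}|\bar X_{kj}-F_j(\bar X_j)|$. The stored policy is always a $(2\Delta+\varepsilon)$-equilibrium policy. If it is a $\tau$-equilibrium policy, then $\Delta\le\varepsilon$.
3. If two readings of a state differ by more than $\varepsilon$ in some coordinate, the distributions stored with them are different.

In a synchronous run with a common learning rate, all copies of a coordinate remain equal. Then (1) becomes

$$x_{t+1}=x_t+\alpha_t\big(F(x_t)-x_t+\xi_t\big),\qquad\|\xi_t\|_\infty\le\varepsilon .$$

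Thus value iteration can follow an arbitrary bounded continuous map. Q-learning can follow the Euler scheme of an arbitrary continuous vector field on a compact region, up to the error $\xi_t$. Discounting imposes no restriction on either.

### B. Construction

Translate and rescale so that $x^0=0$ and $\|F\|_\infty\le1/2$. The rescaling is undone at the end by multiplying all rewards and $\tau$ by a constant.

The construction has small parameters $\kappa,h>0$, with $1/h$ an integer, and a large parameter $M$. At state $k$, let $\Gamma$ be the grid of mesh $h$ in $[-2,2]^{N(k)}$, and let

$$\varphi(g)=\sum_{j\in N(k)}(g_j+2)^2 .$$

Agent 1 chooses a grid point $g\in\Gamma$ or a special action $*$. Agent 2 chooses a column $c\in\{0,+,-\}\cup N(k)$.

**TABLE I. Coefficients of the One-Shot Game at State $k$**

| Column $c$ | $0$ | $+$ | $-$ | $j\in N(k)$ |
|---|---|---|---|---|
| $\beta(g,c)$ | $0$ | $1$ | $-1$ | $-g_j$ |
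| $b(c)$ | $0$ | $-1$ | $1$ | $X_{kj}$ |

Each entry $(g,c)$ is terminal, with rewards

$$r_1=-M\big(\beta(g,c)+\kappa\varphi(g)\big),\qquad r_2=M\big(\beta(g,c)+F_k(g)/\gamma\big).$$

For $c\in\{0,+,-\}$, the entry $(*,c)$ is terminal and pays $(0,b(c))$. The entries $(*,j)$ are the continuing entries. Hence $b$ is row $*$ of agent 2's table.

The columns force agent 1 to put mass about $1/M$ on the grid, with mean at least $X_k$ up to a small error. The increasing convex cost $\varphi$ concentrates that mass near $X_k$. The term $F_k(g)/\gamma$ does not affect either agent's one-shot incentives, but it determines the value that agent 2 backs up.

### C. Theoretical Analysis

Call a table *admissible* if its terminal entries equal the rewards and its continuing entries satisfy $|Q_1|\le14$ and $|Q_2|\le1$.

*Lemma 1:* For each $\varepsilon_0\in(0,1/4]$, one can choose $\kappa,h,M$, and $0<\tau\le\varepsilon_0$ so that the following holds. Let $\mu$ be a $\tau$-equilibrium at state $k$ of an admissible table, and let $X=(X_{kj})_{j\in N(k)}$.

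1. Conditional on agent 1 playing a grid point, the mean of that point is within $\varepsilon_0$ of $X$ in every coordinate.
2. Agent 2 plays a column in $N(k)$ with probability at most $\varepsilon_0$.
3. Every admissible table $Q'$ satisfies $|Q_1'(k,\mu)|\le14$ and $|\gamma Q'_2(k,\mu)-F_k(X)|\le\varepsilon_0$.

The parameters depend only on $\varepsilon_0$, on $\max_k|N(k)|$, and on a common modulus of continuity of the $F_k$ on $[-2,2]^{N(k)}$.

The proof is in Appendix A.

*Proof of Theorem 1:* Apply Lemma 1 with $\varepsilon_0=\min\{\varepsilon/60,1/4\}$.

The reward table is admissible. Suppose that all tables so far are admissible. By Lemma 1(3), agent 2's target at an entry leading to $j$ is within $\varepsilon_0$ of $F_j(\bar X_j)$, and so lies in $[-1,1]$. Agent 1's target lies in $[-14,14]$. Terminal entries do not change. Admissibility is therefore preserved, and (1) holds.

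The same argument shows that the evaluation operator of the stored policy $\sigma$ maps the closed set of admissible tables into itself. Its fixed point $Q^\sigma$ is therefore admissible. Moreover, agent 2's value in $Q^\sigma$ at an entry leading to $j$ is within $\varepsilon_0$ of $F_j(\bar X_j)$.

Compare $Q^\sigma(k)$ with the game for which $\sigma(k)$ was selected. Agent 2's entries differ by at most $\Delta+\varepsilon_0$, so its gain from a deviation in $Q^\sigma(k)$ is at most $2\Delta+3\varepsilon_0$. Agent 1's entries differ by at most 28, and only in columns of total probability at most $\varepsilon_0$. Its gain is thus at most $57\varepsilon_0$.

If $\sigma(k)$ is a $\tau$-equilibrium of both games, Lemma 1(1) shows that agent 2's continuing entries in them differ by at most $2\varepsilon_0$. If this holds for all $k$, then $\Delta\le3\varepsilon_0$. This proves part 2. Part 3 also follows from Lemma 1(1). ∎

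## IV. Nonconvergence Under Every Selection Rule

### A. A Game With Two States

A map with a limit cycle would defeat synchronous learning with a small common rate. An arbitrary run has more power: it can freeze some entries, use outdated ones, and steer the rest. The following game withstands all such choices.

*Theorem 2 (Impossibility):* For every $\gamma\in(0,1)$, there are a two-agent deterministic game with two nonterminal states and a tolerance $\tau>0$ such that:

1. no $\tau$-run from the reward table ever stores a $\tau$-equilibrium policy;
2. in every fair $\tau$-run from the reward table, the Q-values do not converge and the stored policy changes infinitely often.

We use one consequence of (1) repeatedly. An entry is updated at most once after each selection at its state. Hence, if $k\in N(k)$, then at all times

$$X_{kk}\text{ lies between }\bar X_{kk}\text{ and a number within }\varepsilon\text{ of }F_k(\bar X_k). \tag{2}$$

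*Proof:* Let $\psi$ be the odd function that equals 0 on $[0,3/4]$, equals 1 on $[7/8,\infty)$, and is linear in between. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Apply Theorem 1 with $\varepsilon=10^{-3}$, $x^0=(1,0)$, and

$$F_1(x)=\operatorname{clip}\big(1.1x_1-0.3\psi(x_2)\big),\qquad F_2(x)=\operatorname{clip}\big(1.1x_2+0.3\psi(x_1)\big).$$

Write $(u_1,w_1)=(X_{11},X_{12})$ and $(w_2,u_2)=(X_{21},X_{22})$, with bars for readings. Put $\bar F_k=F_k(\bar X_k)$. Up to error $\varepsilon$, the entries $u_1,w_2$ move toward $\bar F_1$, and $u_2,w_1$ move toward $\bar F_2$. All four stay in $[-1-\varepsilon,1+\varepsilon]$.

These rules are invariant under the substitution

$$(u_1,w_1,w_2,u_2)\mapsto(u_2,-w_2,w_1,-u_1),$$

which has order four. Define a set of configurations by

$$R_1:\quad u_1,\bar u_1\ge0.4,\quad w_1,\bar w_1\le0.75,\quad w_2\ge-0.75,\quad(\bar w_2\ge-0.75\text{ or }\bar u_2<0).$$

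Successive substitutions give $R_2,R_3,R_4$. In particular,

$$R_2:\quad u_2,\bar u_2\ge0.4,\quad w_2,\bar w_2\ge-0.75,\quad w_1\ge-0.75,\quad(\bar w_1\ge-0.75\text{ or }\bar u_1>0),$$

and $u_1,\bar u_1\le-0.4$ in $R_3$. The run starts in $R_1$.

*1) The union of the four sets is invariant.* A selection preserves $R_1$. In $R_1$ we have $\psi(\bar w_1)\le0$, so

$$\bar F_1\ge\min\{1,1.1\bar u_1\}\ge0.44. \tag{3}$$

An update therefore preserves the conditions on $u_1$ and $w_2$. It can leave $R_1$ only by making $w_1>0.75$.

In that case $\bar F_2>0.75-\varepsilon$, which forces $\bar u_2>0.4$. By (2), also $u_2\ge0.4$. The last condition of $R_1$ now gives $\bar w_2\ge-0.75$. Since $w_1>0.75$ and $\bar u_1>0$, the new configuration lies in $R_2$. By symmetry, a run can leave each set only by entering the next one in cyclic order.

*2) No configuration in these sets has $\Delta\le\varepsilon$.* Suppose that one in $R_1$ does. Since $1.1\bar u_1\ge\bar u_1+0.04$, inequality (3) forces $\bar F_1=1$. Then $\bar w_2\ge7/8$, and so

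$$\bar F_2\ge\min\{1,\bar u_2+0.19\}. \tag{4}$$

This contradicts the two bounds $\bar F_2\le\bar w_1+\varepsilon<1$ and $\bar F_2\le\bar u_2+\varepsilon$. Symmetry and Theorem 1(2) prove the first assertion.

*3) A fair run leaves every set.* Suppose that it stays in $R_1$ forever. At each update of $u_1$ we have $\bar u_1=u_1$, so by (3) the target is at least $\min\{1,u_1+0.04\}-\varepsilon$. Fairness gives $\liminf u_1\ge1-\varepsilon$.

Eventually $\bar F_1=1$, and later $\bar w_2\ge7/8$ permanently. In the same way, (4) gives $\liminf u_2\ge1-\varepsilon$, so eventually $\bar F_2=1$. Fairness then takes $w_1$ above $0.75$, a contradiction.

The run thus visits $R_1$ and $R_3$ infinitely often. Hence $u_1$ does not converge, and Theorem 1(3) shows that the stored policy changes infinitely often. ∎

Multiplying the rewards by a constant multiplies $\tau$ by the same constant. The theorem therefore applies to any prescribed bounded sequence of transfer thresholds, including the sequence $1/t$ suggested in [1].

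*Corollary 1:* In this game, run NashQ or CEQ from the zero table, either without transfer or with transfer restricted to $\tau$-equilibria. Use uniformly random initial states, ε-greedy exploration with any fixed positive exploration factor, and learning rate $1/n(s,\vec a)$, where $n$ counts visits. Under every selection rule, the Q-values fail to converge with positive probability.

*Proof:* With positive probability, the first steps make two passes through all terminal entries and visit no continuing entry. The first pass produces the reward table. The second makes a selection for that table at each state. What follows is a $\tau$-run from the reward table, and it is almost surely fair. ∎

### B. Discussion

Two short results show that some condition on the initial table is necessary. The first also identifies a real benefit of transfer. In both, $\sigma^*$ is a 0-equilibrium policy of a deterministic game and $Q^*=Q^{\sigma^*}$.

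*Proposition 1:* Suppose that a run stores $\sigma^*$, that $\|Q-Q^*\|_\infty\le\tau/2$, and that stored distributions are kept whenever they are $\tau$-equilibria. Then the stored policy never changes. If the run is fair, then $Q\to Q^*$.

*Proof:* Within this distance, each $\sigma^*(s)$ is a $\tau$-equilibrium. Every target is within $\gamma\|Q-Q^*\|_\infty$ of the corresponding entry of $Q^*$, so the distance never increases. By fairness, its limit $L$ satisfies $L\le\gamma L$. ∎

The equilibria of the game in Theorem 2 are thus stable under transfer. The obstacle is that they cannot be reached.

*Proposition 2:* For all sufficiently large $c$, there is a synchronous 0-run from the constant table $-c$ that converges to $Q^*$. Its learning rates are constant in time but depend on the entry, the agent, and $Q^*$.

*Proof:* For $\lambda\in[0,1]$, each $\sigma^*(s)$ is a 0-equilibrium of the table $\lambda Q^*-(1-\lambda)c$. At this table, a target exceeds the current value by $(1-\lambda)D$. Here $D=r+c$ at terminal entries and $D=r+(1-\gamma)c$ at continuing entries.

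For large $c$, both $D$ and $Q^*+c$ are positive. Use the rates $\theta(Q^*+c)/D$, with $\theta\in(0,1)$ small enough that all are at most 1. Each step then replaces $\lambda$ by $\lambda+\theta(1-\lambda)$. ∎

This run is not a learning algorithm, since its rates encode the answer. It shows how much control Algorithm 1 allows, all of which is covered by Theorem 2.

## V. Hardness of Predicting the Outcome

Without a general guarantee, one may hope for an efficient test that identifies the games in which learning succeeds. The next result excludes such a test unless P = PSPACE.

*Theorem 3 (Hardness):* Fix rational $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. There is $\tau>0$ for which it is PSPACE-hard to distinguish the following two cases. The input is a two-agent deterministic game with a bounded number of actions per state.

1. In every fair $\tau$-run from the reward table, each Q-value of agent 2 eventually stays in an interval of length $\delta$, and the stored policy eventually remains a $\delta$-equilibrium policy.
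2. In every fair $\tau$-run from the reward table, some Q-value of agent 2 swings by at least $1/2$ infinitely often, and the stored policy changes infinitely often.

Moreover, there are games of the first kind with $d$ states, for arbitrarily large $d$, in which every such run changes its stored policy $2^{\Omega(d)}$ times.

The proof, in Appendix B, applies Theorem 1 to a circuit in which every change of a signal must be acknowledged before the next change can occur. The result of its computation is then independent of the order and size of the updates.

## VI. Related Work

Hu and Wellman [3] proved convergence of NashQ under global-optimum or saddle-point conditions on all intermediate games. Bowling [6] found a counterexample to an earlier version of the analysis. Littman [5] obtained convergence by treating the other agent as a friend or a foe. The convergence theorem for transfer [1] builds on the saddle-point condition.

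The closest negative result is that of Zinkevich *et al.* [7]. They constructed games with identical equilibrium Q-values and different equilibrium policies, and showed that value iteration can cycle. Their impossibility argument concerns the recovery of a policy from Q-values, and it does not cover a rule with memory. Theorem 2 shows that the equilibrium values themselves can be unreachable, whatever the selection rule knows and however the updates are scheduled.

Computing stationary equilibria is PPAD-hard, even in the coarse correlated case [8], [9]. This is conditional evidence against fast convergence, and it leaves eventual convergence open. Impossibility results for dynamics in one-shot games rely on uncoupledness [10] or on degenerate games [11]; see [12] for the nondegenerate case. Our controller may use all information about both agents.

Theorem 1 is in the spirit of universality results for excess demand [13] and replicator dynamics [14]. Theorem 3 parallels the PSPACE-hardness of predicting online gradient descent [15]. The results in [14] and [15] analyze specified dynamics, whereas ours hold for all runs of a framework at once.

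Several ingredients come from earlier work. Letting one agent enforce linear constraints on another's mixed strategy is standard in reductions to Nash equilibrium [16]. Adding the two agents' deviation inequalities is the usual way to control coarse correlation in strategically zero-sum games [17]. Appendix B adapts handshake pipelines [18] and null convention logic [19] from asynchronous circuit design to real-valued, inexact updates.

## VII. Conclusion

For two-agent deterministic games, small tolerances, and runs from the reward table, this paper established the following.

1. Equilibrium-based MARL can simulate the asynchronous iteration of any bounded continuous map.
2. In a two-state game, no combination of memory, equilibrium selection, exploration, and learning rates finds an equilibrium policy.
3. Predicting whether fair runs settle is PSPACE-hard, and settling can require exponentially many equilibrium computations.

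These are worst-case results. Agent 1 has many actions in our games, and the tolerance is small relative to the reward range. They are consistent with the success of transfer on the benchmarks of [1]. They show that a general convergence theorem needs assumptions on the game, a special initialization, or an update outside Algorithm 1.

## Appendix

### A. Proof of Lemma 1

Let $n=\max_k|N(k)|$. Assume $\kappa\le1/(54n)$, $h\le1$, $M\ge64$, and $\tau\le1/10$.

Let $y$ be agent 2's marginal under $\mu$, and let $p(g)$ be $M$ times the probability of row $g$. Write $|p|=\sum_gp(g)$ and $\theta=|p|/M$. Extend functions of $g$ linearly to measures, so that, for example, $\varphi(p)=\sum_gp(g)\varphi(g)$. Define

$$\nu_c(p)=\beta(p,c)+b(c),\qquad v=\max_c\nu_c(p).$$

By Table I,

$$v\ge0,\qquad\big||p|-1\big|\le v,\qquad\sum_gp(g)g_j\ge X_j-v. \tag{5}$$

Let $a(c)$ be agent 1's value at $(*,c)$, and put

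$$W=M\sum_{g,c}\mu(g,c)\beta(g,c),\qquad U=W+\sum_c\mu(*,c)b(c).$$

The payoffs under $\mu$ are

$$V_1=-W-\kappa\varphi(p)+\sum_c\mu(*,c)a(c),\qquad V_2=U+F_k(p)/\gamma .$$

*1) Deviation inequalities:* By switching to column $c$, agent 2 receives $\beta(p,c)+(1-\theta)b(c)+F_k(p)/\gamma$. Since $|b|\le1$,

$$U\ge v-\theta-\tau. \tag{6}$$

Let $q$ be any probability distribution on $\Gamma$. Agent 1 can play $q$ with probability $1/M$ and $*$ otherwise. This pays

$$-\sum_cy_c\beta(q,c)-\kappa\varphi(q)+(1-1/M)\sum_cy_ca(c).$$

The vectors $\mu(*,\cdot)$ and $y$ have $\ell_1$ distance $\theta$. Using $|a|\le14$ and $|b|\le1$, we obtain

$$U+\kappa\varphi(p)\le\sum_cy_c\nu_c(q)+\kappa\varphi(q)+15\theta+14/M+\tau. \tag{7}$$

With $\eta=2\tau+16\theta+14/M$, inequalities (6) and (7) give

$$v+\kappa\varphi(p)\le\sum_cy_c\nu_c(q)+\kappa\varphi(q)+\eta. \tag{8}$$

*2) Concentration:* Let $q$ round each coordinate of $X$ without bias to an adjacent grid value. Then $\nu_c(q)=0$ for all $c$, and

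$$\varphi(q)\le\varphi(X)+nh^2/4\le10n .$$

By (5) and (8), $M\theta-1\le1/5+\eta$. This implies $|p|=M\theta\le3$, and hence $\eta\le2\tau+62/M$.

Each $X_j+2$ lies in $[1,3]$, and (5) gives $\sum_gp(g)(g_j+2)\ge X_j+2-3v$. Expanding the square yields

$$0\le\sum_gp(g)\|g-X\|_2^2\le\varphi(p)-\varphi(X)+27nv. \tag{9}$$

Put $\eta'=\eta+\kappa nh^2/4$. Since $27n\kappa\le1/2$, inequalities (8) and (9) give

$$\frac v2+\kappa\sum_gp(g)\|g-X\|_2^2\le\eta'. \tag{10}$$

By (7) and (9), $U\le\eta'+v/2\le2\eta'$. Together with (6), this gives $|U|\le2\eta'$.

*3) Continuation is rare:* Now let $q$ be the point mass at $(2,\dots,2)$. Then $\nu_j(q)\le-1$ for $j\in N(k)$, the other $\nu_c(q)$ vanish, and $\varphi(q)\le16n$. By (8),

$$\sum_{j\in N(k)}y_j\le16n\kappa+\eta. \tag{11}$$

*4) Choice of parameters:* Fix $\kappa$ with $16n\kappa\le\varepsilon_0/8$. Then let $h$, $1/M$, and $\tau$ tend to zero. The quantity $\eta'/\kappa$ tends to zero uniformly over admissible tables and their $\tau$-equilibria.

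By (5) and (10), $|p|\to1$ and the second moment of $p$ about $X$ tends to zero. This gives part 1. By uniform continuity of $F_k$ and the bound on $U$, we can also ensure that $|\gamma V_2-F_k(X)|\le\varepsilon_0/2$. We can further ensure that the right side of (11) is at most $\varepsilon_0/4$, which gives part 2.

Another admissible table differs only at continuing entries. Agent 2's payoff therefore changes by at most $2\cdot\varepsilon_0/4$.

For agent 1, we have $|W|\le2|p|\le6$ and $\kappa\varphi(p)\le48n\kappa<1$. In any admissible table, the continuing entries contribute at most $14\varepsilon_0$ in absolute value. The total is less than 14, which proves part 3. ∎

### B. Proof of Theorem 3

*1) The network:* Fix a deterministic linear-space machine whose acceptance problem is PSPACE-complete. View it as a one-dimensional cellular automaton that runs forever, with each cell encoded by a constant number of $\pm1$ bits. A designated bit is initially $-1$ and becomes $+1$ exactly when the machine accepts.

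Create three layers $0,1,2$, each with one node per bit.

- The predecessors of a layer-1 node are all layer-0 nodes of its own and the adjacent cells. Its function is the automaton's update rule.
- A layer-2 node has the corresponding layer-1 node as its only predecessor and copies it.
- A layer-0 node likewise copies the corresponding layer-2 node.

The *neighbors* of a node are its predecessors and successors. The resulting graph is connected and has bounded degree. Let $N(k)$ consist of $k$ and its neighbors. The point $x^0$ holds the initial configuration in layer 0 and zeros elsewhere.

A number *shows* a symbol $z\in\{-1,0,1\}$ if its distance from $z$ is less than $1/8$. It shows $z$ *clearly* if the distance is at most $1/16$. A node has a *command* in exactly two cases.

- If all predecessors show nonzero symbols and all successors show 0, the command is the node's function of the predecessors' symbols.
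- If all predecessors show 0 and all successors show nonzero symbols, the command is 0.

There is one exception. At the designated node of layer 1, the command $+1$ is replaced by 0.

Let $\rho$ be odd, equal to 0 on $[0,1/4]$, equal to 1 on $[3/4,\infty)$, and linear in between. For a node with own coordinate $u$, truncated to $[-2,2]$, set

$$T=(1-\omega)\rho(u)+\omega\cdot\text{command},\qquad F_k=u+\frac{T-u}{100}.$$

Here $\omega=0$ if there is no command. Otherwise $\omega=\min\{1,\,2-16D\}$, where $D$ is the largest distance of a neighbor's coordinate from the symbol it shows. Then $F$ is bounded and continuous.

Apply Theorem 1 with $\varepsilon=\min\{10^{-4},\delta/500\}$. Only finitely many local functions occur, and they are rational at rational points. So $\tau$ and the number of actions are constants, and the game is constructed in polynomial time.

Below, $u_k=\bar X_{kk}$ is node $k$'s own reading, and commands are evaluated at $\bar X_k$. By (1) and (2), $|u_k|\le1.01$. Every target produced by $k$ is within $0.03$ of $u_k$, and so is the next value of $u_k$.

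*2) Clocks:* Give node $k$ a sequence of symbols $z^k_n$. For even $n$, let $z^k_n=0$. Let $z^k_{2t+1}$ be the node's bit at automaton time $t$ in layer 0, and at time $t+1$ in layers 1 and 2.

The *clock* $n_k$ starts at 1 in layer 0 and at 0 elsewhere. It advances from $n$ to $n+1$ when $u_k$ reaches or passes the point $1/4$ short of $z^k_{n+1}$, in the direction from $z_n^k$ to $z^k_{n+1}$.

For a neighbor $j$ of $k$, define the *phase* of $X_{kj}$ in the same way. It uses the sequence $z^j$, the initial value of $n_j$, and $1/8$ in place of $1/4$. Let $m_{kj}$ be this phase at the last selection at $k$.

For a predecessor $j$ of $k$, put $o_{kj}=1$ if $k$ is in layer 1 or 2, and $o_{kj}=-1$ if $k$ is in layer 0. Put $o_{jk}=1-o_{kj}$. Thus offsets toward predecessors are odd and offsets toward successors are even. At each even clock value $n$, the symbol $z^k_{n+1}$ is the function of $k$ applied to its predecessors' symbols $z^j_{n+o_{kj}}$.

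Call $k$ *permitted* if $m_{kj}\ge n_k+o_{kj}$ for all neighbors $j$. Permission persists until $n_k$ advances. Call the designated layer-1 node *blocked* if its next symbol is $+1$.

*3) Correctness:* The following statements hold initially, and we show that they are preserved.

**(a)** For all neighbors $j,k$, the phase of $X_{kj}$ is at most $n_j$, and $n_k\le m_{kj}+o_{jk}$.

**(b)** Let $n=n_k$, and let $s$ be the nonzero symbol among $z^k_n,z^k_{n+1}$. Then $su_k\ge-1/4$. If $k$ is blocked or not permitted, then $|u_k-z^k_n|\le1/4$.

**(c)** Let $m$ be the phase of $X_{kj}$, and let $s$ be the nonzero symbol among $z^j_m,z^j_{m+1}$. Then $sX_{kj}\ge-0.3$.

Applying (a) in both directions gives

$$n_k+o_{kj}-1\le m_{kj}\le n_j\le n_k+o_{kj}. \tag{12}$$

By (c) and the definition of phase, an entry in phase $m$ can show only $z^j_m$. Hence the reading $\bar X_{kj}$ can show only $z^j_{m_{kj}}$.

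Suppose that $k$ has a command, and put $n=n_k$. The numbers $m_{kj}-o_{kj}$ then have the same parity for all neighbors. By (12), they all equal $n-1$ or all equal $n$. In the first case the command is $z^k_n$. In the second case $k$ is permitted, and the command is $z^k_{n+1}$, or $z^k_n$ if $k$ is blocked.

A node that is blocked or not permitted therefore has $T=z_n^k$. By (2), its next reading remains within $1/4$ of $z^k_n$. So clocks advance only at permitted, unblocked nodes, which preserves the second part of (a).

At a permitted node, $sT\ge0$, so $su_k\ge-1/4$ persists. Readings move by at most $0.03$, so an advancing node is within $1/4$ of its new symbol. This preserves (b).

Now consider an entry $X_{kj}$ in phase $m$. By (a) and (12), $n_j\in\{m,m+1\}$.

- If $n_j=m$, its target is more than $0.22$ short of $z^j_{m+1}$, so the phase does not advance. By (b), $s$ times the target is at least $-0.28$.
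- If $n_j=m+1$, then $m_{kj}<n_j$. By (a), $n_k<n_j+o_{jk}$, so $j$ is not permitted. The target is therefore within $0.28$ of $z^j_{m+1}$. If the phase advances, then either the new symbol is 0 and $|X_{kj}|\le0.3$, or it is $s$ and $sX_{kj}\ge7/8$.

Both cases preserve (c) and the first part of (a).

*4) Progress:* Let the run be fair. Suppose that a node stays blocked or unpermitted forever, with current symbol $z$. Its own entry is updated by

$$u\leftarrow u+\alpha\big((z-u)/100+\xi\big).$$

Hence $\limsup|u-z|\le100\varepsilon$. All entries leading to this node, and their readings, eventually stay within $102\varepsilon<1/16$ of $z$.

Suppose next that $k$ is unblocked and that $n_j=n_k+o_{kj}$ for every neighbor $j$. No neighbor can be permitted until $n_k$ advances. If $n_k$ never advanced, all neighbors would eventually be shown clearly at $k$. Then $T=z^k_{n_k+1}$ would hold permanently, and fairness would advance the clock. So $n_k$ does advance. By (12), this applies in particular to every permitted, unblocked node.

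Assign the rank $3n+2\ell$ to the event that a node in layer $\ell$ reaches clock value $n$. Checking the six ordered pairs of layers gives

$$3o_{kj}+2\ell_j-2\ell_k<3 .$$

Thus the event "$j$ reaches $n+o_{kj}$" has smaller rank than the event "$k$ reaches $n+1$."

If some clocks stop, choose a stopped node whose next event has the smallest rank. All its neighbors reach the required values, so this node must be blocked.

*5) Conclusion:* If the machine does not accept, no node is ever blocked, and all clocks tend to infinity. Each $|u_k|$ alternates between at least $3/4$ and at most $1/4$. By Theorem 1(3), the stored policy changes infinitely often. This is case 2.

If the machine accepts, the designated clock is bounded. By (12) and connectedness, all clocks stop, and the designated node does become blocked. Every node is then permanently blocked or unpermitted. All continuing entries of agent 2 eventually stay in intervals of length $204\varepsilon$, and eventually $\Delta\le204\varepsilon$. Terminal entries are constant. Since $409\varepsilon\le\delta$, Theorem 1(2) gives case 1.

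Finally, apply the construction to a binary counter on $L$ cells that accepts on overflow, decreasing the constant $\tau$ if necessary. The game has $d=\Theta(L)$ states. The designated node completes $2^{\Omega(L)}$ alternations before it is blocked, and each alternation changes the stored policy. ∎
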